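# A Short Proof of the Existence of Lagrange Multipliers for Optimal Control of the 2-D Stationary Boussinesq Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider vorticity minimization for the 2-D stationary Boussinesq equations in a bounded $C^2$ domain, with nonzero buoyancy coefficient. The controls are an unconstrained distributed heat source and a heat flux, taken from a closed convex set, on a regular part of the boundary. Lee and Imanuvilov showed by a penalty method that Lagrange multipliers exist at every local minimum, for data of any size. We give a short proof of their theorem. An explicit feedback in the heat source makes the linearized equations invertible. The multipliers are then defined by the Lax–Milgram lemma and identified by one first variation.

## 1. INTRODUCTION

This article concerns necessary optimality conditions for a steady viscous flow that is controlled through its temperature. The velocity $\mathbf u$, pressure $p$, and temperature $T$ satisfy

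$$-\nu\Delta\mathbf u+(\mathbf u\cdot\nabla)\mathbf u+\nabla p=\alpha T\mathbf g+\mathbf f,\qquad \nabla\cdot\mathbf u=0\qquad\text{in }\Omega, \tag{1.1}$$

$$-\kappa\Delta T+(\mathbf u\cdot\nabla)T=Q\qquad\text{in }\Omega, \tag{1.2}$$

$$\mathbf u=\mathbf 0\ \text{ on }\partial\Omega,\qquad T=h\ \text{ on }\Gamma_D,\qquad \frac{\partial T}{\partial\mathbf n}=g\ \text{ on }\Gamma_N. \tag{1.3}$$

Here $\Omega\subset\mathbb R^2$ is a bounded $C^2$ domain. The set $\Gamma_N\subset\partial\Omega$ is nonempty, open, and regular (a finite union of arcs or boundary curves), and $\Gamma_D=\partial\Omega\setminus\Gamma_N$. The constants $\nu,\kappa$ are positive, $\mathbf g$ is a constant unit vector, and $\alpha\ne0$. The controls are $Q\in L^2(\Omega)$ and $g\in\mathscr V$, where $\mathscr V\subset L^2(\Gamma_N)$ is nonempty, closed, and convex. For $\gamma,\delta>0$ the cost is

$$\mathcal J=\frac12\int_\Omega|\nabla\times\mathbf u|^2\,d\mathbf x+\frac\gamma2\int_\Omega|Q|^2\,d\mathbf x+\frac\delta2\int_{\Gamma_N}|g|^2\,ds. \tag{1.4}$$

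Lee and Imanuvilov [11, Theorem 4.1] proved that every local minimum of this problem has Lagrange multipliers, with the multiplier of the cost equal to one. We reprove this as Theorem 4.1 below. The condition $\alpha\neq0$ is implicit in [11], where it is used to pass from (4.42) to (4.45). Without it the controls do not act on the flow.

The difficulty is that the linearized state equations may be singular at the minimum. In related problems this is often excluded by a smallness or nonsingularity assumption; see [6, 14]. Two methods allow for it. The first approximates the problem and passes to the limit [1, 11]. In [11] one must show that the penalized minimizers converge and then bound their multipliers by contradiction. The second combines the Fredholm property of the linearization with an abstract extremum principle [10], after which the multiplier of the cost must be shown not to vanish; see [2, 3] for heat convection problems.

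We remove the singularity by changing the control variable. Since $Q$ is unconstrained, we may subtract from it any bounded linear function of the state. A large multiple of the vertical velocity, which acts as a stable stratification, does what is needed (Proposition 3.2). The usual adjoint calculation for a nonsingular state then applies, and the feedback cancels from its result. The argument needs no approximating problems, subsequences, Fredholm theory, or abstract multiplier rule. We quote only standard inequalities, the Lax–Milgram lemma, the inverse function theorem, and three linear results on the pressure and on regularity, which [11] also needs.

Several ingredients have earlier sources. The last step of the contradiction in [11] is that a field in the space $\mathbf V$ below vanishes if its vertical component does. Lemma 3.1 is a quantitative form of this fact. It is a stationary version of an estimate of Farhat, Lunasin, and Titi [7], who used the same integration by parts for data assimilation with one velocity component. The cancellation between buoyancy and stratification is classical; see, e.g., [4]. Proving invertibility by coercivity after an explicit change of unknown is known as T-coercivity [5]. Our contribution is to combine these into a proof of the multiplier theorem.

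The paper is arranged as follows. Section 2 formulates the problem and states the linear results. Section 3 constructs the feedback. Section 4 proves the theorem and records the optimality system.

### 1.1. *Notation*

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Omega)$, $(\cdot,\cdot)_{\Gamma_N}$ for the inner product of $L^2(\Gamma_N)$, and $\|\cdot\|_1$ for the norm of $H^1(\Omega)$. Boldface marks vector fields, and $L_0^2(\Omega)$ consists of the functions with mean zero. We set

$$\mathbf V=\{\mathbf v\in\mathbf H_0^1(\Omega):\nabla\cdot\mathbf v=0\},\qquad H_D^1(\Omega)=\{S\in H^1(\Omega):S=0\text{ on }\Gamma_D\},$$

and give $X=\mathbf V\times H_D^1(\Omega)$ the norm $\|(\mathbf v,S)\|_X^2=\|\nabla\mathbf v\|^2+\|S\|_1^2$. For $\omega=\nabla\times\mathbf u=\partial_1u_2-\partial_2u_1$ we put $\mathbf{curl}^2\mathbf u=(\partial_2\omega,-\partial_1\omega)$.

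## 2. A WEAK FORMULATION OF THE CONTROL PROBLEM

### 2.1. *The Optimization Problem*

We use the forms

$$a_0(\mathbf u,\mathbf v)=(\nabla\mathbf u,\nabla\mathbf v),\qquad a_1(T,S)=\kappa(\nabla T,\nabla S),$$

$$c_0(\mathbf u,\mathbf w,\mathbf v)=\int_\Omega(\mathbf u\cdot\nabla)\mathbf w\cdot\mathbf v\,d\mathbf x,\qquad c_1(\mathbf u,T,S)=\int_\Omega(\mathbf u\cdot\nabla T)S\,d\mathbf x.$$

All are bounded in the $H^1$ norms, because $H^1(\Omega)\subset L^4(\Omega)$. For $\mathbf u\in\mathbf V$, integration by parts shows that $c_0$ and $c_1$ are skew-symmetric in their last two arguments.

Fix $\mathbf f\in\mathbf L^2(\Omega)$ and $h\in H^1(\Gamma_D)$. The admissible set $\mathscr U_{\rm ad}$ consists of all

$$(\mathbf u,T,p,Q,g)\in\mathbf V\times H^1(\Omega)\times L_0^2(\Omega)\times L^2(\Omega)\times\mathscr V$$

such that $T=h$ on $\Gamma_D$ and

$$\nu a_0(\mathbf u,\mathbf v)+c_0(\mathbf u,\mathbf u,\mathbf v)-(p,\nabla\cdot\mathbf v)=(\alpha T\mathbf g+\mathbf f,\mathbf v)\qquad\forall\mathbf v\in\mathbf H_0^1(\Omega), \tag{2.1}$$

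$$a_1(T,S)+c_1(\mathbf u,T,S)=(Q,S)+\kappa(g,S)_{\Gamma_N}\qquad\forall S\in H_D^1(\Omega). \tag{2.2}$$

The sign of the boundary term is dictated by (1.3). It agrees with [11, (2.12)]; the opposite sign in [11, (3.3)] is a misprint.

As in [11], an *optimal solution* is a local minimizer of $\mathcal J$ on $\mathscr U_{\rm ad}$ for the norm of $\mathbf H^1(\Omega)\times H^1(\Omega)\times L^2(\Omega)\times L^2(\Omega)\times L^2(\Gamma_N)$.

### 2.2. *Three Linear Results*

**(P)** *Recovery of the pressure* [9, Chap. I, Sect. 2]. If $\mathbf F\in\mathbf H^{-1}(\Omega)$ vanishes on $\mathbf V$, then $\mathbf F=\nabla\pi$ for a unique $\pi\in L_0^2(\Omega)$, and $\|\pi\|\le C\|\mathbf F\|_{\mathbf H^{-1}(\Omega)}$.

**(S)** *Stokes regularity* [8, Theorem IV.6.1; 13, Chap. I, Sect. 2]. Let $\mathbf F\in\mathbf L^q(\Omega)$ with $1<q\le2$. If $\mathbf v\in\mathbf V$ satisfies $\nu a_0(\mathbf v,\mathbf w)=\int_\Omega\mathbf F\cdot\mathbf w\,d\mathbf x$ for all $\mathbf w\in\mathbf V$, then $\mathbf v\in\mathbf W^{2,q}(\Omega)$, and $-\nu\Delta\mathbf v+\nabla\pi=\mathbf F$ for some $\pi\in W^{1,q}(\Omega)\cap L_0^2(\Omega)$.

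**(M)** *Regularity for the mixed problem* [12]. Let $F\in L^2(\Omega)$. If $\Phi\in H_D^1(\Omega)$ satisfies $a_1(\Phi,S)=(F,S)$ for all $S\in H_D^1(\Omega)$, then $\Phi\in H^s(\Omega)$ for all $s<\frac32$.

Results (S) and (M) are used only to improve the regularity of multipliers that have already been constructed.

## 3. THE LINEARIZED EQUATIONS AND A FEEDBACK

Fix $(\hat{\mathbf u},\hat T,\hat p,\hat Q,\hat g)\in\mathscr U_{\rm ad}$. Constants may depend on this point. For $y=(\mathbf w,\tau)$ and $z=(\mathbf v,S)$ in $X$, the linear and quadratic parts of the state equations at this point are

$$\begin{aligned}
A(y,z)={}&\nu a_0(\mathbf w,\mathbf v)+c_0(\hat{\mathbf u},\mathbf w,\mathbf v)+c_0(\mathbf w,\hat{\mathbf u},\mathbf v)-\alpha(\tau,\mathbf v\cdot\mathbf g)\\
&+a_1(\tau,S)+c_1(\hat{\mathbf u},\tau,S)+c_1(\mathbf w,\hat T,S),\\
N(y,z)={}&c_0(\mathbf w,\mathbf w,\mathbf v)+c_1(\mathbf w,\tau,S).
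\end{aligned}$$

We first estimate the indefinite term in the velocity equation.

**LEMMA 3.1.** *There is $m>0$ such that*

$$|c_0(\mathbf v,\hat{\mathbf u},\mathbf v)|\le\frac\nu2\|\nabla\mathbf v\|^2+m\|\mathbf v\cdot\mathbf g\|^2\qquad\forall\mathbf v\in\mathbf V.$$

*Proof.* Rotate the coordinates so that $\mathbf v\cdot\mathbf g=v_2$. Two integrations by parts and $\partial_1v_1=-\partial_2v_2$ give

$$\|v_1\|^2=-2(x_1v_1,\partial_1v_1)=2(x_1v_1,\partial_2v_2)=-2(x_1\partial_2v_1,v_2).$$

Together with Poincaré's inequality for $v_2$, this yields

$$\|\mathbf v\|^2\le C\|\mathbf v\cdot\mathbf g\|\,\|\nabla\mathbf v\|. \tag{3.1}$$

By Ladyzhenskaya's inequality $\|\mathbf v\|_{\mathbf L^4}^2\le C\|\mathbf v\|\,\|\nabla\mathbf v\|$, we obtain

$$|c_0(\mathbf v,\hat{\mathbf u},\mathbf v)|\le\|\nabla\hat{\mathbf u}\|\,\|\mathbf v\|_{\mathbf L^4}^2\le C\|\mathbf v\cdot\mathbf g\|^{1/2}\|\nabla\mathbf v\|^{3/2}.$$

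Young's inequality finishes the proof. ∎

For $\lambda>0$ define the bounded feedback $K:X\to L^2(\Omega)$ and the modified form $A_K$ by

$$Ky=\lambda\alpha\,\mathbf w\cdot\mathbf g+\kappa\tau,\qquad A_K(y,z)=A(y,z)+(Ky,S).$$

The term $\kappa\tau$ only serves to avoid Poincaré's inequality on $H_D^1(\Omega)$, so that $\Gamma_D$ may be empty.

**PROPOSITION 3.2.** *For large $\lambda$, both $y\mapsto A_K(y,\cdot)$ and $z\mapsto A_K(\cdot,z)$ are isomorphisms of $X$ onto $X^*$.*

*Proof.* If $\mathbf v\in\mathbf V$, then $\mathbf v\cdot\mathbf g\in H_0^1(\Omega)\subset H_D^1(\Omega)$. Hence

$$M(\mathbf v,S)=\Big(\mathbf v,\ \lambda S-\frac m\alpha\,\mathbf v\cdot\mathbf g\Big)$$

is an automorphism of $X$. Put $e(\tau,S)=a_1(\tau,S)+c_1(\hat{\mathbf u},\tau,S)+\kappa(\tau,S)$, so that $e(S,S)=\kappa\|S\|_1^2$.

In $A_K(Mz,z)$ the buoyancy term equals $m\|\mathbf v\cdot\mathbf g\|^2-\lambda\alpha(S,\mathbf v\cdot\mathbf g)$. Its second part cancels the feedback term $\lambda\alpha(\mathbf v\cdot\mathbf g,S)$. What remains is

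$$\begin{aligned}
A_K(Mz,z)={}&\Big[\nu\|\nabla\mathbf v\|^2+c_0(\mathbf v,\hat{\mathbf u},\mathbf v)+m\|\mathbf v\cdot\mathbf g\|^2\Big]+\lambda\kappa\|S\|_1^2\\
&+\Big[c_1(\mathbf v,\hat T,S)-\frac m\alpha\,e(\mathbf v\cdot\mathbf g,S)\Big].
\end{aligned}$$

The first bracket is at least $\frac\nu2\|\nabla\mathbf v\|^2$ by Lemma 3.1. The second is at most $C_1\|\nabla\mathbf v\|\,\|S\|_1$ in absolute value, with $C_1$ independent of $\lambda$. Therefore

$$A_K(Mz,z)\ge\frac\nu4\|\nabla\mathbf v\|^2+\Big(\lambda\kappa-\frac{C_1^2}{\nu}\Big)\|S\|_1^2.$$

For $\lambda>C_1^2/(\nu\kappa)$, the Lax–Milgram lemma applies to the bounded form $A_K(M\cdot,\cdot)$ and to its transpose. Since $M$ is invertible, both assertions follow. ∎

We fix such a $\lambda$ from now on.

## 4. THE LAGRANGE MULTIPLIERS AND THE OPTIMALITY SYSTEM

### 4.1. *Construction of the Multipliers*

**THEOREM 4.1.** *Under the assumptions of Section 1, let $\mathbf f\in\mathbf L^2(\Omega)$ and $h\in H^1(\Gamma_D)$, and let $(\hat{\mathbf u},\hat T,\hat p,\hat Q,\hat g)$ be an optimal solution. Then there is a unique triple*

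$$\boldsymbol\xi\in\mathbf V\cap\mathbf H^2(\Omega),\qquad \Phi\in\bigcap_{0\le s<3/2}H^s(\Omega),\qquad \sigma\in H^1(\Omega)\cap L_0^2(\Omega)$$

*such that*

$$-\kappa\Delta\Phi-(\hat{\mathbf u}\cdot\nabla)\Phi-\alpha\,\boldsymbol\xi\cdot\mathbf g=0\ \text{ in }\Omega,\qquad \Phi|_{\Gamma_D}=0,\qquad \frac{\partial\Phi}{\partial\mathbf n}\Big|_{\Gamma_N}=0, \tag{4.1}$$

$$-\nu\Delta\boldsymbol\xi-(\hat{\mathbf u}\cdot\nabla)\boldsymbol\xi+B(\hat{\mathbf u},\boldsymbol\xi)+\Phi\nabla\hat T+\mathbf{curl}^2\hat{\mathbf u}=\nabla\sigma\ \text{ in }\Omega, \tag{4.2}$$

$$\Phi=\gamma\hat Q,\qquad(\delta\hat g-\kappa\Phi,\,g-\hat g)_{\Gamma_N}\ge0\quad\forall g\in\mathscr V. \tag{4.3}$$

*Here $B(\hat{\mathbf u},\boldsymbol\xi)=(\boldsymbol\xi\cdot\partial_1\hat{\mathbf u},\ \boldsymbol\xi\cdot\partial_2\hat{\mathbf u})^T$, and the Neumann condition holds in the usual weak sense.*

*Proof.* For $y=(\mathbf w,\tau)$ let $j(y)=(\nabla\times\hat{\mathbf u},\nabla\times\mathbf w)$. By Proposition 3.2 there is $\zeta=(\boldsymbol\xi,\Phi)\in X$ with

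$$A_K(y,\zeta)=\gamma(\hat Q,Ky)-j(y)\qquad\forall y\in X. \tag{4.4}$$

We show that $\zeta$ is the required multiplier.

*Step 1: An admissible curve.* Fix $R\in L^2(\Omega)$ and $g\in\mathscr V$, and put $r=g-\hat g$. The map $y\mapsto A_K(y,\cdot)+N(y,\cdot)$ is a continuous quadratic polynomial from $X$ to $X^*$. It vanishes at $0$, and its derivative there is invertible by Proposition 3.2. For small $t>0$, the inverse function theorem gives $y_t=(\mathbf w_t,\tau_t)$ with $\|y_t\|_X=O(t)$ and

$$A_K(y_t,z)+N(y_t,z)=t(R,S)+t\kappa(r,S)_{\Gamma_N}\qquad\forall z=(\mathbf v,S)\in X. \tag{4.5}$$

Move the term $(Ky_t,S)$ to the right side and add the equations satisfied by the optimal solution. We find that

$$\mathbf u_t=\hat{\mathbf u}+\mathbf w_t,\qquad T_t=\hat T+\tau_t,\qquad Q_t=\hat Q+tR-Ky_t,\qquad g_t=\hat g+tr$$

satisfy (2.2), and satisfy (2.1) for test functions in $\mathbf V$. Also $T_t=h$ on $\Gamma_D$, and $g_t\in\mathscr V$ by convexity. By (P) there is a pressure $p_t\in L_0^2(\Omega)$ for which (2.1) holds in full. The other terms of (2.1) have changed by $O(t)$ in $\mathbf H^{-1}(\Omega)$, so (P) also gives $\|p_t-\hat p\|=O(t)$. Thus $(\mathbf u_t,T_t,p_t,Q_t,g_t)$ is admissible and tends to the optimal solution as $t\to0$.

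*Step 2: The first variation.* Let $\mathcal J_t$ be the cost along this curve. Using local minimality, then (4.4), and then (4.5) with $z=\zeta$, we obtain for small $t>0$

$$\begin{aligned}
0\le\mathcal J_t-\mathcal J_0&=j(y_t)+\gamma(\hat Q,\,tR-Ky_t)+t\delta(\hat g,r)_{\Gamma_N}+O(t^2)\\
&=-A_K(y_t,\zeta)+t\gamma(\hat Q,R)+t\delta(\hat g,r)_{\Gamma_N}+O(t^2)\\
&=t\Big[(\gamma\hat Q-\Phi,R)+(\delta\hat g-\kappa\Phi,r)_{\Gamma_N}\Big]+O(t^2),
\end{aligned}$$

because $N(y_t,\zeta)=O(t^2)$. The bracket is therefore nonnegative. Taking $r=0$ with $R$ arbitrary, and then $R=0$, gives (4.3).

Since $\Phi=\gamma\hat Q$, the feedback terms on the two sides of (4.4) are equal. Hence

$$A(y,\zeta)+j(y)=0\qquad\forall y\in X. \tag{4.6}$$

This is the weak form of (4.1) and (4.2).

*Step 3: Regularity.* We have $(\hat{\mathbf u}\cdot\nabla)\hat{\mathbf u}\in\mathbf L^{3/2}(\Omega)$, so (2.1) and (S) give $\hat{\mathbf u}\in\mathbf W^{2,3/2}(\Omega)\subset\mathbf L^\infty(\Omega)$. Then $(\hat{\mathbf u}\cdot\nabla)\hat{\mathbf u}\in\mathbf L^2(\Omega)$, and (S) gives $\hat{\mathbf u}\in\mathbf H^2(\Omega)$.

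With $y=(\mathbf 0,\tau)$ and skew-symmetry, (4.6) reads

$$a_1(\Phi,\tau)=\big((\hat{\mathbf u}\cdot\nabla)\Phi+\alpha\,\boldsymbol\xi\cdot\mathbf g,\ \tau\big)\qquad\forall\tau\in H_D^1(\Omega).$$

This is (4.1), with a source in $L^2(\Omega)$. By (M), $\Phi\in H^s(\Omega)$ for all $s<\frac32$. In particular $\Phi\in L^\infty(\Omega)$.

With $y=(\mathbf w,0)$, (4.6) reads

$$\nu a_0(\boldsymbol\xi,\mathbf w)=\big((\hat{\mathbf u}\cdot\nabla)\boldsymbol\xi-B(\hat{\mathbf u},\boldsymbol\xi)-\Phi\nabla\hat T-\mathbf{curl}^2\hat{\mathbf u},\ \mathbf w\big)\qquad\forall\mathbf w\in\mathbf V.$$

The source lies in $\mathbf L^2(\Omega)$, because $\hat{\mathbf u}$ and $\Phi$ are bounded, $\nabla\hat{\mathbf u}$ and $\boldsymbol\xi$ are in $L^4$, and $\hat{\mathbf u}\in\mathbf H^2(\Omega)$. By (S), $\boldsymbol\xi\in\mathbf H^2(\Omega)$, and (4.2) holds with $\sigma=-\pi\in H^1(\Omega)\cap L_0^2(\Omega)$.

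Finally, the triple is unique. Indeed, (4.3) determines $\Phi$, (4.1) then determines $\boldsymbol\xi\cdot\mathbf g$, inequality (3.1) applied to a difference determines $\boldsymbol\xi$, and (4.2) determines $\sigma$. ∎

### 4.2. *The Resulting Optimality System*

Let $P_{\mathscr V}$ be the projection of $L^2(\Gamma_N)$ onto $\mathscr V$. Conditions (4.3) say that

$$\hat Q=\frac\Phi\gamma,\qquad \hat g=P_{\mathscr V}\Big(\frac\kappa\delta\,\Phi|_{\Gamma_N}\Big). \tag{4.7}$$

Every optimal solution therefore satisfies the system formed by (1.1)–(1.3), (4.1), (4.2), and (4.7). When $\mathscr V=L^2(\Gamma_N)$, the second relation becomes $\hat g=\kappa\Phi/\delta$ on $\Gamma_N$. These are the systems (4.54) and (4.55) of [11].

The same proof covers the second cost in [11], in which $|\nabla\times\mathbf u|^2$ is replaced by $|T-T_d|^2$ with $T_d\in L^2(\Omega)$. One takes $j(y)=(\hat T-T_d,\tau)$ in (4.4). The term $\mathbf{curl}^2\hat{\mathbf u}$ then disappears from (4.2), and $\hat T-T_d$ is added to the left side of the differential equation in (4.1). Both sources in Step 3 remain square integrable, so the multipliers have the same regularity.
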